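# Inverse Approximation Theory for Plain and Gated Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Wang, Li and Li states that a sequence-to-sequence target has exponentially decaying memory if it is stably approximated by tanh-like or hardtanh-like recurrent neural networks (RNNs). It assumes that the weights are uniformly bounded and that the perturbed networks have uniformly decaying memory. The extension to gated networks was left open. We prove this extension for both GRUs and LSTMs, without assuming contraction or uniqueness of equilibria. For plain RNNs we remove the weight bound, enlarge the class of activations, and obtain a strictly larger exponent whose leading term is optimal. For small inputs, none of the three architectures needs the uniform decay assumption. The weight bound cannot be removed for GRUs: with unbounded weights they stably approximate a target with polynomial memory, which plain RNNs cannot do.

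## 1 Introduction

Recurrent networks summarize the past of a sequence in a hidden state, and they are known to have trouble retaining it for long. The LSTM (Hochreiter & Schmidhuber, 1997) and the GRU (Cho et al., 2014) use gates to counter this. Approximation theory offers a way to ask what the gates achieve, independently of any training algorithm.

An inverse, or Bernstein-type, theorem assumes that a model class approximates a target well and derives a property of the target. For linear RNNs, Li et al. (2022) showed that this property is exponential decay of memory. Wang et al. (2024) extended this *curse of memory* to nonlinear RNNs, for approximations that tolerate weight perturbations of a fixed size. Their theorem needs a special form of activation, a uniform bound on the weights, and uniform decay of the memory of the perturbed networks. Their Appendix J discusses gated networks and stops at an obstacle: the equilibria move with the input, need not be unique, and are not explicit.

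We overcome this obstacle and examine which hypotheses are needed. Our contributions are:

1. We prove the inverse approximation theorem for GRUs and LSTMs, for Heaviside inputs of any fixed amplitude (Theorem 3.5).
2. For plain RNNs we prove it with no weight bound, for every Lipschitz activation that vanishes at the origin and is $C^1$ with positive slope near it. The exponent is explicit and its leading term is optimal (Theorem 3.4).
3. For small inputs we also drop the uniform decay hypothesis, and obtain exponential forgetting of arbitrary input histories (part (i) of both theorems).
4. We show that reparameterizing only the recurrent matrix cannot lift the curse, whereas gating with unbounded weights can (Corollary 3.6 and Proposition 3.7).

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The $\ell^1$, maximum and Frobenius norms are $|\cdot|_1$, $|\cdot|_\infty$ and $|\cdot|_F$. For a sequence, $\|\mathbf x\|_\infty=\sup_t|x_t|_\infty$. For a tuple of weights, $|\theta|$ is the largest norm of its members. The logistic function is $\varsigma$, and $\odot$ is the entrywise product.

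## 2 Problem formulation and prior results

### 2.1 The approximation problem

Fix any amplitude $R>0$. Let $\mathcal X_R$ consist of the right-continuous, piecewise continuous inputs $\mathbf x:\mathbb R\to\mathbb R^d$ that vanish on some left half-line and satisfy $\|\mathbf x\|_\infty\le R$. Time derivatives are right derivatives.

A target is a causal, time-homogeneous family $\mathbf H=\{H_t\}$ of real functionals on $\mathcal X_R$, with $H_t(\mathbf 0)=0$ and right-differentiable outputs. Following Wang et al. (2024), we use the norm

$$
\|\mathbf H\|_{W^1}=\sup_t\left(\sup_{\mathbf x\ne\mathbf 0}\frac{|H_t(\mathbf x)|}{\|\mathbf x\|_\infty}+\sup_{\mathbf x\ne\mathbf 0}\frac{|\frac{d}{dt}H_t(\mathbf x)|}{\|\mathbf x\|_\infty}\right).
$$

They start from continuous inputs and reach discontinuous ones by pointwise limits. Including the latter from the outset costs nothing. By causality and Grönwall's inequality, the distance between two networks on $\mathcal X_R$ equals their distance on its continuous, compactly supported members.

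### 2.2 The architectures and prior results

A network has a state equation $\dot\xi_t=F(\xi_t,x_t;\theta)$ and a *rest state* $\bar\xi$ with $F(\bar\xi,0;\theta)=0$. It sits at $\bar\xi$ until the input starts. The state has a hidden component $h$, and the output is $\widehat H_t(\mathbf x;\theta)=c^\top(h_t-\bar h)$. The boundary condition $h_{-\infty}=0$ of Wang et al. (2024) is the case $\bar\xi=0$.

**Plain RNN.** Here $\xi=h$ and
$$\dot h=\sigma(Wh+Ux+b).$$
We take $W\bar h+b=0$, which is forced when $\sigma$ vanishes only at $0$. After translating $h$, we may assume $b=\bar h=0$.

**GRU.** Here $\xi=h$ and
$$
\dot h=z\odot(g-h),\qquad g=\tanh\big(W_g(r\odot h)+U_gx+b_g\big).
$$

**LSTM.** Here $\xi=(k,h)$, where $k$ is the cell state, and
$$
\dot k=k^+-k,\qquad \dot h=o\odot\tanh k^+-h,
$$
$$
k^+=f\odot k+i\odot g,\qquad g=\tanh(W_gh+U_gx+b_g).
$$

Each gate $j\in\{z,r,i,f,o\}$ equals $\varsigma(W_jh+U_jx+b_j)$. In both gated models the velocity is the usual discrete update minus the current state. For the GRU this is the model in Appendix J of Wang et al. (2024). The tuple $\theta$ contains all matrices, all biases and $c$.

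The result we improve is Theorem 3.9 of Wang et al. (2024). It concerns plain RNNs whose activation is bounded, monotone, Lipschitz, and locally linear or of tanh type. In the terminology recalled below, it assumes a $\beta_0$-stable approximation with continuous perturbation error, condition (UD), and $\sup_m|\theta_m|<\infty$. It concludes that the target's memory is $o(e^{-\beta t})$ for each $\beta<\beta_0$.

Its proof infers $|e^{Wt}|\le e^{-\beta_0t}$ from the location of the eigenvalues. This is valid for normal matrices but not in general. Our arguments use neither that step nor that theorem.

## 3 Main results

We first recall the definitions. We then treat plain and gated networks in turn, and finally ask which changes of architecture escape the resulting limitation.

### 3.1 Memory function and stable approximation

**Definition 3.1 (Memory function).** Let $\mathbf u^x=x\mathbf 1_{[0,\infty)}$. For $0<R'\le R$ and $t\ge0$, set
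$$
\mathcal M_{R'}(\mathbf H)(t)=\sup_{0<|x|_\infty\le R'}\frac1{|x|_\infty}\left|\frac d{dt}H_t(\mathbf u^x)\right|.
$$

This is the memory function of Wang et al. (2024) over bounded Heaviside inputs, with the bound made explicit. Some bound is needed. For $\dot h=\operatorname{hardtanh}(x-h)$, the choice $x=t+1$ makes the quotient at time $t$ equal to $1/(t+1)$.

**Definition 3.2 (Stable approximation).** Consider networks $(\theta_m,\bar\xi_m)$, $m\ge1$, of arbitrary widths. The *admissible perturbations* of size $\beta$ are
$$
\Theta_m(\beta)=\{\tilde\theta:\ |\tilde\theta-\theta_m|\le\beta,\ F(\bar\xi_m,0;\tilde\theta)=0\},
$$
each run from the rest state $\bar\xi_m$. Put
$$
E_m(\beta)=\sup_{\tilde\theta\in\Theta_m(\beta)}\|\mathbf H-\widehat{\mathbf H}(\cdot;\tilde\theta)\|_{W^1},\qquad E(\beta)=\limsup_{m\to\infty}E_m(\beta).
$$
For $\beta_0>0$, the approximation is *$\beta_0$-stable* if $E(0)=0$ and $E(\beta_0)<\infty$. The perturbed networks have *uniformly decaying memory* if
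$$
\lim_{t\to\infty}\ \sup_m\ \sup_{\tilde\theta\in\Theta_m(\beta_0)}\mathcal M_R\big(\widehat{\mathbf H}(\cdot;\tilde\theta)\big)(t)=0.\tag{UD}
$$

**Remark 3.3.** This asks less than the original definition. We require $E$ to be finite rather than continuous, and we test only perturbations that preserve the rest state. Condition (UD) prescribes no rate.

### 3.2 Bernstein-type result for plain RNNs

**Theorem 3.4.** *Let $\sigma$ be Lipschitz on $\mathbb R$ and $C^1$ near $0$, with $\sigma(0)=0$ and $a=\sigma'(0)>0$. Suppose $\mathbf H$ is $\beta_0$-stably approximated by plain RNNs. Fix $\bar E>E(\beta_0)$ and let*
$$\gamma=a\beta_0+\frac{a\beta_0^2}{4\bar E}.$$

*(i) There are $R_0\in(0,R]$ and $C$ such that, for $t\ge0$,*
$$
\mathcal M_{R_0}(\mathbf H)(t)\le Ce^{-\gamma t},\qquad |H_t(\mathbf x)-H_t(\mathbf x')|\le Ce^{-\gamma t},\tag{1}
$$
*where $\mathbf x,\mathbf x'\in\mathcal X_{R_0}$ are any inputs that agree on $[0,\infty)$.*

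*(ii) If (UD) also holds, then $\mathcal M_R(\mathbf H)(t)\le C'e^{-\gamma t}$ for some $C'$ and all $t\ge0$.*

The proof is in Appendix A.2.

**Interpretation of Theorem 3.4.** No bound on the weights and no decay of the target is assumed. Besides tanh and hardtanh, the theorem covers softsign, GELU, SiLU and the identity. For tanh and hardtanh, the exponent exceeds $\beta_0$, while the earlier theorem gives exponents below $\beta_0$. Appendix B.1 shows that the term $a\beta_0$, including the factor $a$, is optimal, and that $1/E(\beta_0)$ is the correct order of the improvement.

### 3.3 Bernstein-type result for GRUs and LSTMs

**Theorem 3.5.** *Suppose $\mathbf H$ is $\beta_0$-stably approximated by GRUs, or by LSTMs, with*
$$\sup_m\big(|\theta_m|+|\bar\xi_m|\big)<\infty.$$

*(i) The estimates (1) hold for some $R_0\in(0,R]$, $C$ and $\gamma>0$.*

*(ii) If (UD) also holds, there are $C'$ and $\gamma'>0$ such that*
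$$\mathcal M_R(\mathbf H)(t)\le C'e^{-\gamma't},\qquad t\ge0.$$

The proof is in Appendix A.3.

**Interpretation of Theorem 3.5.** With zero rest states, part (ii) is the extension left open by Wang et al. (2024). The weight bound is theirs: spectral norm for matrices and Euclidean norm for vectors. The networks may have several equilibria, and the equilibrium that a trajectory approaches is not assumed to be hyperbolic. Condition (UD) cannot be omitted from part (ii), even at width one (Appendix B.2).

### 3.4 Gating lifts the curse where reparameterization does not

Wang et al. (2024) propose writing $W$ as a function of a trainable matrix, so that perturbations cannot destabilize it. Wang & Li (2024) prove that this gives stable approximation of linear targets when only the recurrent weights are perturbed. That restriction is essential.

**Corollary 3.6.** *Suppose only $U$ and $c$ are perturbed in Definition 3.2. Then Theorem 3.4 holds with $\gamma=a\beta_0^2/(4\bar E)$. Hence, for any reparameterization of $W$ alone, stability under perturbation of all trainable weights still implies (1) with this exponent.*

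An update gate rescales the input term together with the recurrent term, and this changes the outcome.

**Proposition 3.7.** *Let $d=R=1$. There is a target $\mathbf H$ with a $1$-stable approximation by GRUs of widths $m=1,2,\dots$ and zero rest states, such that (UD) holds and $E$ is Lipschitz on $[0,1]$. For some $c_0>0$ it satisfies*
$$\mathcal M_{R_0}(\mathbf H)(t)\ge c_0t^{-2}\qquad\text{for all }t\ge1,\ 0<R_0\le1.$$

The proof is in Appendix B.3. The weight bound in Theorem 3.5 therefore cannot be dropped for GRUs. By Theorem 3.4(i), this target has no stable approximation by the plain RNNs of that theorem, whatever their widths and weights.

## 4 Related work

The memory function, stable approximation and the use of readout perturbations to control the hidden state are due to Wang et al. (2024), who build on Li et al. (2022). Wang & Xue (2023) show exponential memory decay for state-space models with layerwise nonlinearity. Wang & Li (2024) prove an inverse theorem for such models with diagonal linear recurrences, bounded weights and bounded hidden states.

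Other results on nonlinear recurrences work with contraction. Miller & Hardt (2019) approximate contractive recurrent models by feed-forward ones. Song (2026) derives forecasting lower bounds from a contraction margin. Álvarez-López et al. (2026) show that contractive continuous-time networks are universal for fading-memory filters, in a sense that does not involve weight perturbations. General GRUs can be multistable or oscillatory (Jordan et al., 2021), and we know of no earlier inverse theorem for them or for LSTMs.

Several of our tools are classical. The passage from weak integrability to exponential stability follows Weiss (1988) and the resolvent method of Gearhart (1978) and Prüss (1984). Unbounded $W$ is handled by the $L^2$ maximal regularity argument of de Simon (1964). Rank-one destabilizing perturbations come from the theory of stability radii (Hinrichsen & Pritchard, 1986). Lemma A.8 uses the Lyapunov–Perron construction. The idea of setting time scales through gate biases, used in Proposition 3.7, appears in Tallec & Ollivier (2018).

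## 5 Conclusion

With bounded weights, GRUs and LSTMs are subject to the same curse of memory as plain RNNs. Without that bound, plain RNNs remain subject to it and GRUs do not. Our results concern single-layer networks in continuous time. They do not cover ReLU or identify the best exponent for gated networks. We also leave open whether (UD) is needed for tanh RNNs at large amplitudes.

## A Theoretical results and proofs

We fix conventions, prove the two theorems, and then state and prove the lemmas they use.

### A.1 Conventions and Perron's theorem

Fix $\bar E>E(\beta_0)$. Discard finitely many $m$ so that $E_m(\beta_0)\le\bar E$, and put $K=\bar E/\beta_0$. A constant is *uniform* if it is independent of $m$, the input and the admissible perturbation. The letter $C$ denotes uniform constants. Since $E_m(0)\to0$, it suffices to prove each decay estimate for the approximating networks with uniform constants. We usually omit the index $m$.

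For gated networks, $F$ is real analytic. When $|\xi|$, $|x|$ and $|\theta|$ are bounded, $F$ and $D_\xi F$ are bounded and Lipschitz in all variables, with constants independent of the width. This follows from the boundedness of $\varsigma$, $\tanh$ and their derivatives, together with $|u\odot v|\le|u|_\infty|v|\le|u||v|$. On such sets, all gate entries lie in $[\delta,1-\delta]$ and all entries of $1-g^2$ are at least $\delta$, for a uniform $\delta>0$.

**Theorem A.1 (Perron; see Coppel, 1965, Chapter IV).** *Let $J$ be a matrix and $\zeta$ a bounded $C^1$ curve with $|\dot\zeta_t-J\zeta_t|\le\varepsilon(t)|\zeta_t|$, where $\varepsilon(t)\to0$ as $t\to\infty$. Then either $\zeta_t=0$ for all large $t$, or $\lim t^{-1}\log|\zeta_t|$ exists and is the real part of an eigenvalue of $J$.*

### A.2 Inverse approximation theorem for plain RNNs

The idea is that perturbing $U$ and $c$ bounds the resolvent of $W$. The derivative term in the norm also bounds $W$ times its resolvent, and this replaces a bound on $W$.

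*Proof of Theorem 3.4.* **The readout is bounded.** For a unit vector $p$, compare the networks with input matrices $U\pm\beta_0pe_1^\top$ on the input $\mathbf u^{\varepsilon e_1}$. Their output derivatives at $t=0$ differ by at most $2\bar E\varepsilon$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $a\beta_0|c^\top p|\le\bar E$. Thus $|c|\le\bar E/(a\beta_0)$.

**Resolvent bounds.** Put $J=aW$, $A=J+a\beta_0I$ and $K_1=\bar E/(a\beta_0^2)$. Lemma A.3, applied with recurrent matrix $W+\beta_0I$, gives for real unit vectors $p,q$
$$
\int_0^\infty|q^\top e^{At}p|\,dt\le K_1,\qquad\int_0^\infty|q^\top Ae^{At}p|\,dt\le K_1.
$$
So $A$ is Hurwitz. Taking Laplace transforms, and bounding real and imaginary parts separately, gives
$$|(\lambda-A)^{-1}|\le2K_1,\qquad|A(\lambda-A)^{-1}|\le2K_1\qquad(\operatorname{Re}\lambda\ge0).$$
A Neumann series extends these bounds to $\operatorname{Re}\lambda\ge-1/(4K_1)$, with $4K_1$ in place of $2K_1$. Since $\gamma=a\beta_0+1/(4K_1)$, we obtain
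$$
|(\lambda-J)^{-1}|\le M,\qquad|J(\lambda-J)^{-1}|\le M\qquad(\operatorname{Re}\lambda\ge-\gamma),\tag{2}
$$
where $M=4K_1(1+a\beta_0)$.

**Small velocity forces small pre-activation.** Choose $\eta>0$ such that $\sigma$ is $C^1$ on $[-\eta,\eta]$ and
$$|\sigma'/a-1|\le\min\{1/2,\,1/(4M)\}$$
there. Write $\pi_t=Wh_t+Ux_t$. If $|\pi_t|_\infty=\eta$, then $|\dot h_t|\ge a\eta/2$.

Fix $t$ and $\mathbf x$, and suppose that $|\dot h_t|<a\eta/2$ for every input $s\mathbf x$ with $0\le s\le1$. The pre-activation is continuous in $s$ and vanishes at $s=0$. Hence $|\pi_t|_\infty<\eta$ for the input $\mathbf x$.

**Part (i).** Choose $R_0\le R$ with $KR_0<a\eta/2$. By Lemma A.2 and the preceding paragraph, $|\pi_t|_\infty<\eta$ for all $t$ and all inputs in $\mathcal X_{R_0}$. On a Heaviside input, $\zeta=\dot h$ solves $\dot\zeta=\operatorname{Diag}(\sigma'(\pi_t))W\zeta$ for $t\ge0$. Therefore
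$$|\dot\zeta-J\zeta|\le|J\zeta|/(4M).\tag{3}$$
For two inputs that agree on $[0,\infty)$, the difference $\zeta=h-h'$ also satisfies (3) there, by the mean value theorem.

Now (2) and Lemmas A.4(b) and A.2 give $|\dot h_t|\le Ce^{-\gamma t}|x|_\infty$ in the first case and $|h_t-h_t'|\le Ce^{-\gamma t}$ in the second. The bound on $c$ yields (1).

**Part (ii).** By Lemma A.2 there is a uniform $T$ with $|\dot h_t|<a\eta/2$ for all $t\ge T$ and all Heaviside inputs in $\mathcal X_R$. Thus $\zeta=\dot h$ satisfies (3) on $[T,\infty)$, and Lemma A.4(b) applies. On $[0,T]$ use $|\dot h_t|\le K|x|_\infty$. ∎

*Proof of Corollary 3.6.* Repeat the proof with $A=J$. Only $U$ and $c$ are then perturbed, and the exponent is $1/(4K_1)$. ∎

### A.3 Inverse approximation theorem for gated networks

Small inputs are treated as above. For large inputs, we first show that trajectories converge to uniformly nondegenerate equilibria. We then move the spectrum of the Jacobian to the right while keeping the equilibrium fixed. Slow modes become unstable, so the trajectory cannot contain them, and analyticity carries this conclusion back to the original weights. A resolvent estimate finally makes the decay uniform in the width.

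Let $\phi(\xi)$ be the vector that $W_g$ multiplies: $r\odot h$ for the GRU and $h$ for the LSTM. It does not depend on $W_g$ or $b_g$. At an equilibrium for a constant input, write
$$
J=D_\xi F,\qquad B=D_{b_g}F,\qquad\Phi=D_\xi\phi,\qquad L(\lambda)=\Phi(\lambda-J)^{-1}B.
$$

*Proof of Theorem 3.5.*

**Step 1: small inputs.** Let $J_0$ be the Jacobian at rest. The map $\phi$ depends on the state only through $h$, with bounded derivative. Lemma A.3 therefore gives $\int_0^\infty|q^\top\Phi e^{J_0t}Bp|\,dt\le C$ for unit $p,q$.

By the Laplace transform and the identity theorem, $|L(\lambda)|\le C$ on the closed right half-plane outside the spectrum of $J_0$. Lemma A.5(a) bounds $(\lambda-J_0)^{-1}$ on that set, so the half-plane contains no eigenvalue. A Neumann series and $|J_0|\le C$ now give uniform $M_0,\gamma_0>0$ with
$$
|(\lambda-J_0)^{-1}|\le M_0,\qquad|J_0(\lambda-J_0)^{-1}|\le M_0\qquad(\operatorname{Re}\lambda\ge-\gamma_0).\tag{4}
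$$

By Lemma A.2, inputs in $\mathcal X_{R_0}$ keep the state in the ball $|\xi-\bar\xi|\le CR_0$. Choose a uniform $R_0\le R$ so small that $|D_\xi F-J_0|\le1/(4M_0)$ on this ball for $|x|_\infty\le R_0$. Apply Lemma A.4(b) to $\dot\xi$ and to $\xi-\xi'$, as in Appendix A.2. This proves (i).

It also shows that, for $|x|_\infty\le R_0$, the response to $\mathbf u^x$ converges to an equilibrium with invertible Jacobian.

**Step 2: freezing the input.** From now on assume (UD). Absorb a constant input into the biases, and write $F(\xi;\vartheta)$ for the resulting autonomous field. Its parameter $\vartheta$ consists of the recurrent matrices and the biases. The input $x$ corresponds to
$$\vartheta(x)=(W_j,\ b_j+U_jx)_j,$$
where $j$ ranges over the gates and $g$. Let $\xi_t(\vartheta)$ be the solution with $\xi_0=\bar\xi$. For $l=1,2,3$, let $\mathcal T_l$ be the union of the open balls of radius $l\rho$ about the points $\vartheta(x)$ with $R_0\le|x|_\infty\le R$.

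For a small uniform $\rho>0$, every $\vartheta\in\mathcal T_3$ arises from an admissible perturbation and a Heaviside input. To see this, write $\vartheta=\vartheta(x)+(\Delta W_j,\Delta_j)_j$. Let $\bar\phi_j$ be the vector that $W_j$ multiplies at rest, and set
$$
\Delta b_j=-\Delta W_j\bar\phi_j,\qquad\Delta U_j=(\Delta_j-\Delta b_j)x^\top/|x|^2.
$$
This perturbation preserves every pre-activation at rest and produces $\vartheta$ on the input $x$. Its size is at most $C\rho(1+1/R_0)$, which is at most $\beta_0$ for small $\rho$.

Lemma A.2 now gives a uniform $C_\phi\ge1$ and a nonincreasing function $\omega(t)\to0$, independent of $m$, such that
$$
|\xi_t(\vartheta)|\le C,\qquad|\phi(\xi_t(\vartheta))|\le C_\phi,\qquad|F(\xi_t(\vartheta);\vartheta)|\le\omega(t)\qquad(\vartheta\in\mathcal T_3).\tag{5}
$$

We use (5) through the following **barrier principle**. Let $\mathcal Q\subset\mathcal T_3$ be connected and let $\mathcal B$ be a closed ball with $|F|>\omega(T)$ on $\partial\mathcal B\times\mathcal Q$. If $\xi_t(\vartheta)\in\mathcal B$ for one pair $(t,\vartheta)\in[T,\infty)\times\mathcal Q$, then this holds for all such pairs. Indeed, the image of $[T,\infty)\times\mathcal Q$ is connected and avoids $\partial\mathcal B$.

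**Step 3: uniformly nondegenerate limits.** Call $\vartheta$ *settled* if $\xi_t(\vartheta)$ converges to an equilibrium $\xi^*(\vartheta)$ whose Jacobian $J(\vartheta)$ is invertible. By Lemma A.6, the settled points of $\mathcal T_2$ form an open set on which $\xi^*$ is analytic. Put $\phi^*(\vartheta)=\phi(\xi^*(\vartheta))$. Implicit differentiation gives $D_{b_g}\phi^*=L(0)$. We write $\vartheta+p$ for the parameter obtained by adding a vector $p$ to $b_g$.

We claim that every settled $\vartheta_1\in\mathcal T_1$ satisfies
$$|D_{b_g}\phi^*(\vartheta_1)|\le C_1:=4C_\phi/\rho.\tag{6}$$

Suppose not. Call this derivative $L_1$, and choose a unit $p$ with $|L_1p|>C_1$. Consider a settled point on the segment $\{\vartheta_1+up:0\le u\le\rho\}\subset\mathcal T_2$ at which the derivative equals $L_1$. Lemma A.5(a) gives $|J^{-1}|\le C(1+|L_1|)$ there. By Lemma A.6, the point is the center of a ball of settled parameters, whose radius does not depend on $u$. By Lemma A.7 and the identity theorem, $\phi^*$ is affine in $b_g$ on the slice of this ball through its center.

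In finitely many steps we conclude that the whole segment is settled, with derivative $L_1$. Then
$$\rho|L_1p|=|\phi^*(\vartheta_1+\rho p)-\phi^*(\vartheta_1)|\le2C_\phi,$$
a contradiction. This proves (6).

By (6) and Lemma A.5(a), there is a uniform $M_*$ with $|J(\vartheta)^{-1}|\le M_*$ at every settled point of $\mathcal T_1$. By Lemma A.6, each such point has a settled neighborhood of uniform radius. Every point of $\mathcal T_1$ is joined by a path in $\mathcal T_1$ to some $\vartheta(x)$ with $|x|_\infty=R_0$, which is settled by Step 1. Hence all of $\mathcal T_1$ is settled. Lemma A.6 also gives a uniform $T_*$ with
$$
|\xi_t(\vartheta)-\xi^*(\vartheta)|\le2M_*\omega(t)\qquad(t\ge T_*,\ \vartheta\in\mathcal T_1).\tag{7}
$$

**Step 4: absence of slow modes.** Fix $m$ and $x$ with $R_0\le|x|_\infty\le R$. Let $\xi^*$ and $J$ belong to $\vartheta(x)$, and take the curve $\vartheta_s$ and the number $\kappa$ from Lemma A.5(c). For a uniform $s_0>0$ and $|s|\le s_0$, the curve lies in $\mathcal T_1$ and in the neighborhood given by Lemma A.6. Thus $\xi^*(\vartheta_s)=\xi^*$. By (7), $\xi_t(\vartheta_s)\to\xi^*$ uniformly in $s$.

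Fix a uniform $\gamma_1$ with
$$0<\gamma_1<\min\{\gamma_0,\ \kappa s_0/(1+s_0)\}.$$
By (4) and Lemmas A.5(b) and A.9, there is $\gamma\in[\gamma_1/2,\gamma_1]$, depending on $m$ and $x$, such that
$$
|(\lambda-J)^{-1}|\le M_1,\qquad|J(\lambda-J)^{-1}|\le M_1\qquad(\operatorname{Re}\lambda=-\gamma),\tag{8}
$$
with $M_1$ uniform. Let $\Delta>0$ be the distance from this line to the spectrum of $J$.

Put $\gamma(s)=(1+s)\gamma-\kappa s$. This function decreases to zero at $s_1=\gamma/(\kappa-\gamma)<s_0$. For $0\le s\le s_1$, Lemma A.5(c) shows that the spectrum of $J(\vartheta_s)$ is at distance at least $\Delta$ from the line $\operatorname{Re}\lambda=-\gamma(s)$. By Theorem A.1,
$$
\chi(s):=\lim_{t\to\infty}t^{-1}\log|\xi_t(\vartheta_s)-\xi^*|\in[-\infty,0],\qquad|\chi(s)+\gamma(s)|\ge\Delta.\tag{9}
$$

Let $\mathcal S=\{s\in[0,s_1):\chi(s)<-\gamma(s)\}$. By (9), $\mathcal S$ contains every $s<s_1$ with $\gamma(s)<\Delta$. So
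$$s_*=\inf\{s\in[0,s_1):(s,s_1)\subset\mathcal S\}$$
is well defined, and $\gamma(s_*)>0$.

For $s\ge0$ near $s_*$, (9) shows that $s\in\mathcal S$ if and only if $|\xi_t(\vartheta_s)-\xi^*|=O(e^{-\gamma(s_*)t})$. By Lemma A.8, this condition is the vanishing of an analytic function of $s$. That function vanishes to the right of $s_*$, hence on a neighborhood of $s_*$. It follows that $s_*=0$ and $0\in\mathcal S$. Thus $\chi(0)<-\gamma$.

**Step 5: uniform constants.** Let $\zeta_t=\dot\xi_t(\vartheta(x))$. Since $|\zeta_t|\le C|\xi_t-\xi^*|$, Step 4 gives $e^{\gamma t}\zeta_t\in L^2(0,\infty)$. Moreover, $\dot\zeta=D_\xi F(\xi_t)\zeta$. By (7) there is a uniform $T$ such that $|D_\xi F(\xi_t)-J|\le1/(4M_1)$ for $t\ge T$.

Lemma A.4(a), with (5) and (8), gives $|\zeta_t|\le Ce^{-\gamma_1t/2}$ for all $t\ge0$. Since $|c|\le C$ and $|x|_\infty\ge R_0$, this is the required bound for these amplitudes. Step 1 covers the smaller ones. ∎

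### A.4 Proofs of lemmas

**Lemma A.2 (Hidden states).** *For every $\tilde\theta\in\Theta_m(\beta_0)$ and $\mathbf x\in\mathcal X_R$,*
$$|h_t-\bar h|\le K\|\mathbf x\|_\infty,\qquad|\dot h_t|\le K\|\mathbf x\|_\infty.$$
*Under (UD), $\dot h_t\to0$ on Heaviside inputs, uniformly in $m$, $\tilde\theta$ and $|x|_\infty\le R$. In the setting of Theorem 3.5, the same statements hold for the full state $\xi$, with $C$ in place of $K$.*

*Proof.* Replace the readout of $\tilde\theta$ by $c_m\pm\beta_0q$, where $|q|=1$. Both networks are admissible, and their outputs differ by $2\beta_0q^\top(h_t-\bar h)$. This functional has norm at most $2\bar E$, and under (UD) its memory decays uniformly. Take the supremum over $q$.

It remains to treat the LSTM cell. The bound on $h$ bounds all pre-activations, so the entries of $1-f$ are at least a uniform $\delta>0$. We have
$$\tfrac d{dt}(k-\bar k)=-(1-f)\odot(k-\bar k)+\big[i\odot g-(1-f)\odot\bar k\big].$$
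The bracket vanishes at rest and is uniformly Lipschitz in $(h,x)$. Hence $|k-\bar k|+|\dot k|\le C\|\mathbf x\|_\infty$. On a Heaviside input, $\ddot k=-(1-f)\odot\dot k+O(|\dot h|)$ for $t\ge0$. Therefore
$$|\dot k_t|\le Ce^{-\delta t}+C\int_0^te^{-\delta(t-s)}|\dot h_s|\,ds,$$
which tends to zero uniformly under (UD). ∎

**Lemma A.3 (Linear response).** *Take the weights $\theta_m$. For a plain RNN, we also allow $W$ to be replaced by $W+\beta_0I$. Let $A=D_\xi F$ at rest. Let $B=aI$ for a plain RNN and $B=D_{b_g}F$ at rest for a gated network. Write $\mathsf P\xi=h$. Then, for real unit vectors $p,q$,*
$$\int_0^\infty|q^\top\mathsf PA^le^{At}Bp|\,dt\le K/\beta_0,\qquad l=0,1.$$

*Proof.* Add $\pm\beta_0pe_1^\top$ to $U$, or to $U_g$ in the gated case. These perturbations are admissible and do not change $A$. Fix $t>0$ and use the input $\varepsilon\psi(s)e_1$, where $\psi$ is a right-continuous step function with $|\psi|\le1$ that vanishes outside $[0,t)$.

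By Grönwall's inequality and differentiability at rest, $(\xi-\bar\xi)/\varepsilon$ and its time derivative converge to the linearized response as $\varepsilon\to0$. At time $t$, the $l$-th derivatives of the two linearized responses differ by
$$2\beta_0\int_0^tA^le^{A(t-s)}Bp\,\psi(s)\,ds.$$
By Lemma A.2, the $h$-component of this vector has norm at most $2K$. Choose $\psi(s)$ to be the sign of $q^\top\mathsf PA^le^{A(t-s)}Bp$ almost everywhere on $[0,t)$. This is a step function by analyticity. Let $t\to\infty$. ∎

**Lemma A.4 (From resolvent bounds to decay).** *Let $\gamma\ge0$. Suppose $(\lambda-J)^{-1}$ and $J(\lambda-J)^{-1}$ exist and have norm at most $M$ on the line $\operatorname{Re}\lambda=-\gamma$. Let $\zeta$ be locally Lipschitz on $[T,\infty)$, with*
$$|\dot\zeta-J\zeta|\le(|\zeta|+|J\zeta|)/(4M)\quad\text{almost everywhere}.$$
*Assume that (a) $e^{\gamma t}\zeta_t\in L^2$, or that (b) $J+\gamma I$ is Hurwitz. Then*
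$$|\zeta_t|\le Ce^{-\gamma(t-T)}\sup_{[T,T+1]}|\zeta|\qquad(t\ge T),$$
*where $C$ depends only on upper bounds for $M$ and $\gamma$.*

*Proof.* Take $T=0$ and put $S=\sup_{[0,1]}|\zeta|$. Let $w_t=e^{\gamma t}\min\{t,1\}\zeta_t$, extended by zero to $t<0$. Then $\dot w=(J+\gamma)w+\psi$, where
$$|\psi|\le e^\gamma S\,\mathbf 1_{[0,1]}+(|w|+|Jw|)/(4M).$$

In case (a), $w\in H^1(\mathbb R)$. Plancherel's theorem gives $\|w\|_{L^2}\le M\|\psi\|_{L^2}$ and $\|Jw\|_{L^2}\le M\|\psi\|_{L^2}$. In case (b), these inequalities hold on each interval $[0,\tau]$, because $w$ agrees there with the $H^1$ solution driven by $\psi\mathbf 1_{[0,\tau]}$.

In either case $\|\psi\|_{L^2}\le e^\gamma S+\frac12\|\psi\|_{L^2}$, so $\|\psi\|_{L^2}\le2e^\gamma S$. Consequently $\|w\|_{L^2}+\|\dot w\|_{L^2}\le CS$. The inequality $|w_t|^2\le2\|w\|_{L^2}\|\dot w\|_{L^2}$ proves the claim for $t\ge1$. For $t\le1$ it follows from the definition of $S$. ∎

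**Lemma A.5 (Gated Jacobians).** *Let $\xi^*$ be an equilibrium of a GRU or LSTM field $F(\cdot;\vartheta)$. The following hold with constants depending only on a bound for the parameters and equilibria involved.*

*(a) If $\operatorname{Re}\lambda\ge0$ and $\lambda$ is not an eigenvalue of $J$, then $|(\lambda-J)^{-1}|\le C(1+|L(\lambda)|)$.*

*(b) If $J'$ is the Jacobian at an equilibrium for the same recurrent matrices and other biases, then $|J-J'|_F\le C$.*

*(c) There is an analytic curve $\vartheta_s$, $|s|\le1/C$, with $\vartheta_0=\vartheta$ and $|\vartheta_s-\vartheta|\le C|s|$, along which $\xi^*$ remains an equilibrium. The eigenvalues of its Jacobian are $(1+s)\lambda+\kappa s$, where $\lambda$ ranges over the eigenvalues of $J$. Here $\kappa=\frac12$ for the GRU and $\kappa=1$ for the LSTM.*

*Proof.* **GRU, parts (a) and (c).** At an equilibrium $g=h$. With $Z=\operatorname{Diag}(z)$, we get
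$$B=Z\operatorname{Diag}(1-g^2),\qquad J=-Z+BW_g\Phi.$$
Both $B^{-1}$ and $(\lambda+Z)^{-1}$ are uniformly bounded for $\operatorname{Re}\lambda\ge0$. Part (a) follows from
$$(\lambda-J)^{-1}=(\lambda+Z)^{-1}\big(I+BW_gL(\lambda)B^{-1}\big).$$

For (c), let $z_s=z+s(z-\frac12\mathbf 1)$ and $Z_s=\operatorname{Diag}(z_s)$. Add $\varsigma^{-1}(z_s)-\varsigma^{-1}(z)$ to $b_z$. The pre-activation of $z$ is bounded in Euclidean norm, so $|z-\frac12\mathbf 1|\le C$ and this change has norm at most $C|s|$. Replace $W_g$ by $(1+s)Z_s^{-1}ZW_g$, and adjust $b_g$ to preserve $g$ at $\xi^*$. The new Jacobian is
$$-Z_s+(1+s)BW_g\Phi=(1+s)J+\tfrac s2I.$$

**LSTM, parts (a) and (c).** At an equilibrium $k^+=k$. Put
$$D=\operatorname{Diag}(f),\qquad P=\operatorname{Diag}\big(i\odot(1-g^2)\big),\qquad Q=\operatorname{Diag}\big(o\odot(1-\tanh^2k)\big),$$
$$A=\operatorname{Diag}\big(k\odot f\odot(1-f)\big)W_f+\operatorname{Diag}\big(g\odot i\odot(1-i)\big)W_i+PW_g,$$
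$$G=\operatorname{Diag}\big(o\odot(1-o)\odot\tanh k\big)W_o.$$
The matrices $P$ and $Q$ have uniformly bounded inverses, and
$$J+I=\begin{pmatrix}D&A\\QD&QA+G\end{pmatrix},\qquad B=\begin{pmatrix}P\\QP\end{pmatrix}.$$

The change of coordinates $(k,h)\mapsto(h,h-Qk)$ and its inverse are uniformly bounded. In the new coordinates, with $S=D+QA+G$,
$$J+I=\begin{pmatrix}S&-D\\G&0\end{pmatrix},\qquad B=\begin{pmatrix}QP\\0\end{pmatrix},\qquad\Phi=\begin{pmatrix}I&0\end{pmatrix}.$$
For $\lambda$ as in (a), put $\nu=\lambda+1$ and $\Sigma=(\nu-S+DG/\nu)^{-1}$. Then $|\nu|\ge1$, $L(\lambda)=\Sigma QP$, and
$$(\lambda-J)^{-1}=\begin{pmatrix}\Sigma&-\Sigma D/\nu\\G\Sigma/\nu&I/\nu-G\Sigma D/\nu^2\end{pmatrix}.$$
This proves (a).

The characteristic polynomial of $J+I$ is $\det(\nu^2-\nu S+DG)$. Make the replacements
$$W_o\mapsto(1+s)^2W_o,\qquad W_g\mapsto W_g+(QP)^{-1}\big(sS-(2s+s^2)G\big),$$
and adjust $b_o$ and $b_g$ to preserve the pre-activations at $\xi^*$. Then $D$ is unchanged, $S$ becomes $(1+s)S$, and $G$ becomes $(1+s)^2G$. Every root $\nu$ is multiplied by $1+s$, which proves (c).

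**Part (b).** In both models, each block of $J$ is a sum of a fixed number of products of recurrent matrices and diagonal matrices. All factors have bounded spectral norm. Each diagonal is a uniformly Lipschitz function, in Euclidean norm, of the state and the biases. Corresponding diagonal factors of $J$ and $J'$ therefore differ by at most $C$ in Frobenius norm. Telescope the products and use $|XYZ|_F\le|X||Y|_F|Z|$. ∎

The next two lemmas are in the setting of Step 2 of Appendix A.3. From Step 3 they use only its definitions.

**Lemma A.6 (Persistence).** *For every $M>0$ there are uniform $\eta,\varepsilon,T>0$ with the following property. Let $\vartheta_1\in\mathcal T_2$ be settled, with $|J(\vartheta_1)^{-1}|\le M$. Then every $\vartheta$ with $|\vartheta-\vartheta_1|<\varepsilon$ is settled, $\xi^*$ is analytic on this ball, and*
$$|\xi-\xi^*(\vartheta)|\le2M|F(\xi;\vartheta)|\qquad\text{whenever }|\xi-\xi^*(\vartheta_1)|\le\eta.\tag{10}$$
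*Moreover, $|\xi_t(\vartheta)-\xi^*(\vartheta)|\le2M\omega(t)$ for $t\ge T$.*

*Proof.* Write $J_1=J(\vartheta_1)$, and let $\mathcal B$ be the closed ball of radius $\eta$ about $\xi^*(\vartheta_1)$. Choose $\eta$ and then $\varepsilon\le\rho$ so that, for the parameters in question,
$$|D_\xi F-J_1|\le1/(2M)\ \text{ on }\mathcal B,\qquad|F(\xi^*(\vartheta_1);\vartheta)|\le\eta/(4M).$$
The map $\xi\mapsto\xi-J_1^{-1}F(\xi;\vartheta)$ is a $\frac12$-contraction of $\mathcal B$ into its interior. Thus $F(\cdot;\vartheta)$ has a unique zero in $\mathcal B$. This zero has invertible Jacobian and is analytic in $\vartheta$ by the implicit function theorem.

On $\mathcal B$ we have $|F(\xi;\vartheta)-F(\xi';\vartheta)|\ge|\xi-\xi'|/(2M)$. This gives (10) for that zero, and also $|F|\ge\eta/(4M)$ on $\partial\mathcal B$. Choose $T$ with $\omega(T)<\eta/(4M)$. By the barrier principle, $\xi_t(\vartheta)\in\mathcal B$ for $t\ge T$. Now (5) and (10) give convergence to that zero at the stated rate. ∎

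**Lemma A.7 (Large sensitivity forces affine dependence).** *Let $\vartheta_1\in\mathcal T_2$ be settled, with $|D_{b_g}\phi^*(\vartheta_1)|>C_1=4C_\phi/\rho$. Then $p\mapsto\phi^*(\vartheta_1+p)$ is affine near $0$.*

*Proof.* Write $\xi_1=\xi^*(\vartheta_1)$ and $L_1=D_{b_g}\phi^*(\vartheta_1)$. Take any unit vectors $p,q$ with $q^\top L_1p>C_1$. Define
$$\ell(\xi)=q^\top\big(\phi(\xi)-\phi(\xi_1)\big),\qquad G(u)=\ell\big(\xi^*(\vartheta_1+up)\big),\qquad\tau_*=1/G'(0).$$
The function $G$ is analytic near $0$, with $G(0)=0$ and $0<\tau_*<1/C_1$.

It suffices to show that $G$ is linear for every such pair. In that case, for each $l\ge2$, the polynomial $q^\top D_{b_g}^l\phi^*(\vartheta_1)[p,\dots,p]$ vanishes on a nonempty open set of pairs $(p,q)$, by homogeneity. It then vanishes identically. So suppose that $G$ is not linear.

**A rank-one family.** Define $\vartheta^{\tau,\mu}$ by adding $\tau pq^\top$ to $W_g$ and $(\mu-\tau q^\top\phi(\xi_1))p$ to $b_g$. By the choice of $C_1$, this parameter lies in $\mathcal T_3$ for $0\le\tau\le2\tau_*$ and $|\mu|\le\rho/2$. By construction,
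$$F(\xi;\vartheta^{\tau,\mu})=F(\xi;\vartheta_1+up),\qquad\text{where }u=\tau\ell(\xi)+\mu.\tag{11}$$

For $\mu=0$, the point $\xi_1$ is an equilibrium with Jacobian $J+\tau Bpq^\top\Phi$. Its determinant is $(1-\tau/\tau_*)\det J$. Fix $\tau<\tau_*$. The Jacobians for parameters in $[0,\tau]$ are uniformly invertible, so the barrier principle applies to every sufficiently small ball about $\xi_1$. It gives
$$\xi_t(\vartheta^{\tau,0})\to\xi_1\qquad(0\le\tau<\tau_*).\tag{12}$$

**Reduction to one dimension.** Put $P_\tau(u)=u-\tau G(u)$. Choose a small interval $I=[-u_0,u_0]$, inside the range where Lemma A.6 applies, on which $P_{\tau_*}$ vanishes only at $0$. Choose a closed ball $\mathcal B$ about $\xi_1$ on which (10) holds, and a closed rectangle $\mathcal Q$ centered at $(\tau_*,0)$. Take both so small that $|u|\le u_0/2$ in (11). On $\mathcal B\times\mathcal Q$, (10) and (11) give
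$$|P_\tau(u)-\mu|=\tau|\ell(\xi)-G(u)|\le C_2|F(\xi;\vartheta^{\tau,\mu})|,\tag{13}$$
where $C_2$ need not be uniform.

For $(\tau,\mu)=(\tau_*,0)$, a zero of $F$ in $\mathcal B$ has $u=0$ by (13), so it equals $\xi_1$ by (10). After shrinking $\mathcal Q$, compactness gives a positive lower bound for $|F|$ on $\partial\mathcal B\times\mathcal Q$. By (12) and the barrier principle, all trajectories with parameters in $\mathcal Q$ lie in $\mathcal B$ after a common time. From then on, $u_t=\tau\ell(\xi_t(\vartheta^{\tau,\mu}))+\mu$ satisfies
$$|P_\tau(u_t)-\mu|\le C_2\omega(t).\tag{14}$$
The nonconstant analytic function $P_\tau-\mu$ has finitely many zeros in $I$. Since $u_t$ is continuous in $t$, it converges to one of them, say $u_\infty(\tau,\mu)$.

The function $u_\infty$ is continuous on $\mathcal Q$. Indeed, fix $(\tau,\mu)$ and a small $\delta>0$ such that $u_\infty(\tau,\mu)\pm\delta$ are not zeros of $P_\tau-\mu$. By (14), there is a time $T'$ after which $u_t$ avoids these two values, for all nearby parameters. If $T'$ is large, $u_{T'}$ lies between them at $(\tau,\mu)$, and hence at nearby parameters. Their limits then lie between these values too.

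**Contradiction.** Since $P_\tau(u_\infty(\tau,\mu))=\mu$, the continuous map $u_\infty(\tau,\cdot)$ is injective, and so strictly monotone. By continuity, its direction of monotonicity is independent of $\tau$.

By (12) and continuity, $u_\infty(\tau_*,0)=0$. The range of $u_\infty(\tau,\cdot)$ therefore contains a neighborhood of $0$ for all $\tau$ near $\tau_*$. Its inverse $P_\tau$ is thus monotone near $0$, in a direction independent of $\tau$. But $P_\tau'(0)=1-\tau/\tau_*$ changes sign at $\tau_*$. ∎

**Lemma A.8 (Fast decay is an analytic condition).** *Let $F(\xi;s)$ be real analytic, with $F(\xi^*;s)=0$. Suppose the solutions $\xi_t(s)$ from a fixed initial point converge to $\xi^*$ uniformly for $s$ near $s_*$. Let $\gamma>0$, and suppose $A=D_\xi F(\xi^*;s_*)$ has no eigenvalue with real part $-\gamma$. Then, near $s_*$, the set of $s$ for which $|\xi_t(s)-\xi^*|=O(e^{-\gamma t})$ is the zero set of an analytic vector-valued function.*

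*Proof.* Put $N(\zeta,s)=F(\xi^*+\zeta;s)-A\zeta$, extended holomorphically near $(0,s_*)$. Then $N(0,s)=0$ and $D_\zeta N(0,s_*)=0$. Let $\Pi$ be the spectral projection of $A$ for $\operatorname{Re}\lambda<-\gamma$. Let $X$ be the Banach space of continuous complex curves with finite norm $\sup_{t\ge0}e^{\gamma t}|\zeta_t|$. For a vector $v$, define
$$
(\Psi_{v,s}\zeta)_t=e^{At}\Pi v+\int_0^te^{A(t-\tau)}\Pi N(\zeta_\tau,s)\,d\tau-\int_t^\infty e^{A(t-\tau)}(I-\Pi)N(\zeta_\tau,s)\,d\tau.
$$

By the spectral gap, the two linear integral operators are bounded on $X$. For small $\delta$ and $|s-s_*|<\delta$, the map $\Psi_{v,s}$ is therefore $\frac12$-Lipschitz in the norm of $X$ on
$$X_\delta=\{\zeta\in X:\sup_t|\zeta_t|\le\delta\}.$$
For $|v|<\delta'$, with $\delta'\le\delta$ small, it maps the ball $\|\zeta\|_X\le\delta$ into itself. It thus has a fixed point $\mathcal Z(v,s)$, which is unique in $X_\delta$ and solves $\dot\zeta=A\zeta+N(\zeta,s)$. The value $\mathcal Z(v,s)_0$ is holomorphic in $(v,s)$, as a uniform limit of holomorphic iterates.

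Choose $T$ such that $\zeta_t(s)=\xi_{T+t}(s)-\xi^*$ has norm less than $\delta'$ for all $t\ge0$ and real $s$ near $s_*$. The vector $v(s)=\zeta_0(s)$ is analytic in $s$. If $\zeta(s)\in X$, variation of constants shows that it is a fixed point of $\Psi_{v(s),s}$. Hence
$$\mathcal Z(v(s),s)_0-v(s)=0.$$
Conversely, this equation implies $\zeta(s)=\mathcal Z(v(s),s)\in X$, by uniqueness for the initial value problem. ∎

**Lemma A.9 (A line with bounded resolvent).** *Let $0<\gamma_1<\gamma_0$. Suppose $|J_0|\le M$, $|J-J_0|_F\le M$, and $|(\lambda-J_0)^{-1}|\le M$ for $\operatorname{Re}\lambda\ge-\gamma_0$. Then there is $\gamma\in[\gamma_1/2,\gamma_1]$ such that $|(\lambda-J)^{-1}|\le C$ on $\operatorname{Re}\lambda=-\gamma$. The constant $C$ depends only on $M$, $\gamma_0$ and $\gamma_1$.*

*Proof.* At most $N=\lceil4M^4\rceil$ singular values of $J-J_0$ exceed $1/(2M)$. So we can write $J=J_1+YV$, where $|J_1-J_0|\le1/(2M)$, $Y$ has $N$ columns, $|Y|\le M$ and $|V|\le1$. The resolvent $\mathcal R(\lambda)=(\lambda-J_1)^{-1}$ has norm at most $2M$ for $\operatorname{Re}\lambda\ge-\gamma_0$.

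The function $D(\lambda)=\det(I_N-V\mathcal R(\lambda)Y)$ is holomorphic and uniformly bounded on $\operatorname{Re}\lambda>-\gamma_0$. There is a uniform $C_3$ such that $|D|\ge\frac12$ for $|\lambda|\ge C_3$. Wherever $D\ne0$,
$$(\lambda-J)^{-1}=\mathcal R+\mathcal RY(I_N-V\mathcal RY)^{-1}V\mathcal R.$$
By Cramer's rule, this has norm at most $C(1+1/|D|)$.

It remains to bound $\sup_\gamma\inf_{\operatorname{Re}\lambda=-\gamma}|D(\lambda)|$ uniformly from below, where $\gamma\in[\gamma_1/2,\gamma_1]$. Suppose this quantity tends to zero along a sequence of such functions $D_n$. By Montel's theorem, a subsequence converges locally uniformly. Its limit has modulus at least $\frac12$ for $|\lambda|\ge C_3$, so it has finitely many zeros in the strip $-\gamma_1\le\operatorname{Re}\lambda\le-\gamma_1/2$. Choose a vertical line in the strip that avoids them. Along the subsequence, $|D_n|$ is eventually bounded below on that line, a contradiction. ∎

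## B Sharpness of the results

Throughout this appendix $d=R=1$.

### B.1 The exponent for plain RNNs

Fix $a,\beta_0>0$ and $w\in(\beta_0,\beta_0+1]$. Let the target and all approximants be the scalar network $\dot h=\tanh(a(x-wh))$ with $c=1$.

Every admissible perturbation satisfies $|h_t|\le(1+\beta_0)\|\mathbf x\|_\infty/(w-\beta_0)$, because the vector field points inward at the ends of this interval. Hence $E(\beta_0)\le C/(w-\beta_0)$, where $C$ depends only on $a$ and $\beta_0$.

Letting $x\to0$ gives $\mathcal M_{R_0}(\mathbf H)(t)\ge ae^{-awt}$ for every $R_0$. No valid exponent can therefore exceed
$$aw\le a\beta_0+aC/E(\beta_0).$$
As $w\downarrow\beta_0$, we have $aw\to a\beta_0$, and Theorem 3.4 forces $E(\beta_0)\to\infty$.

### B.2 Uniform decay is needed for GRUs at large amplitudes

Let the target and all approximants be the scalar GRU with $W_g=2$, $U_g=c=1$, $b_g=-1$, and all other weights zero:
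$$\dot h=\tfrac12\big(\tanh(h+x-1)-h\big).$$
Its rest state $\bar h\in(-1,0)$ has Jacobian $-\bar h^2/2<0$.

For small $\beta_0$, all admissible perturbations have $\partial_hF\le-\bar h^2/4$ on a common neighborhood of $(\bar h,0)$. This gives $|h_t-\bar h|+|\dot h_t|\le C\|\mathbf x\|_\infty$ for small inputs. For the remaining inputs the same bound follows from $|h_t|\le1$. So the approximation is $\beta_0$-stable in the sense of Definition 3.2.

On the input $\mathbf u^1$, however, $h_t\uparrow0$ and $\dot h=-h^3/6+O(h^5)$. Thus $|\dot h_t|$ is of exact order $t^{-3/2}$.

### B.3 Stable approximation of polynomial memory by GRUs

*Proof of Proposition 3.7.* Let $w_j=w2^j$ and $\alpha_j=4^{-j}$, where $w$ is a large constant. At width $m$, take
$$W_g=-\operatorname{Diag}(w_1,\dots,w_m),\qquad U_g=c=\mathbf 1,\qquad\varsigma(b_z)=(\alpha_1,\dots,\alpha_m).$$
All other weights and the rest state are zero. The admissible perturbations of size one are those that keep $b_g=0$, so they form a convex set. Their readouts have entries of modulus at most $2$.

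Write $X=\|\mathbf x\|_\infty\le1$. Below, $C$ and the implied constants do not depend on $m$, $w$ or the perturbation.

**An invariant box.** Put $C_0=3/\varsigma(-3)$ and take $w\ge C_0$. On the box $|h_j|\le C_0X/w_j$ we have $|h|\le X$. Each gate pre-activation differs from its unperturbed value by at most $3$. Hence
$$r_j\ge\varsigma(-3),\qquad e^{-3}\le z_j/\alpha_j\le e^3.$$
The pre-activation of $g_j$ differs from $-w_jr_jh_j$ by at most $3X$. The field therefore points inward on every face, and the box is invariant.

Put $q=g-h$. On the box, $|w_jh_j|\le C_0X$ and $|D_hr|\le1$. For any vector $v$, differentiation then gives
$$
|q_j|\le CX,\qquad D_hq_j[v]=-\kappa_jw_jv_j+O(|v|),\qquad\kappa_j=(1-g_j^2)r_j\in[1/C,1].\tag{15}
$$
Since $\varsigma'\le\varsigma$, we also have $|D_hz_j|\le C\alpha_j$. The derivative of $F_j=z_jq_j$ in an admissible unit direction of the weights is $O(\alpha_jX)$.

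**The target.** The unperturbed units are decoupled and do not depend on $m$. Define $H_t=\sum_{j\ge1}h_{j,t}$. The bounds $|h_j|\le C_0X/w_j$ and $|\dot h_j|\le C\alpha_jX$ show that this series converges in $W^1$. Thus $E(0)=0$.

**Stability.** Take two admissible perturbations at distance $\varepsilon$, and let $\zeta$ be the difference of their states. By (15) and the mean value theorem,
$$\dot\zeta_j=\alpha_j\big(-\tilde\kappa_j(t)w_j\zeta_j+O(|\zeta|+\varepsilon X)\big),\qquad\tilde\kappa_j(t)\in[1/C,C].$$
Choose a sufficiently large absolute constant $C_4$, and take $w\ge C_4$. On the box $|\zeta_j|\le C_4\varepsilon X/w_j$ we have $|\zeta|\le\varepsilon X$, so this box is invariant. It follows that $|\dot\zeta_j|\le C\alpha_j\varepsilon X$.

Summing over $j$, the two networks are within $C\varepsilon$ in $W^1$. By convexity, the functions $E_m$ are uniformly Lipschitz on $[0,1]$. Hence $E$ is finite and Lipschitz there.

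**Uniform decay.** On a Heaviside input, put $v=\dot h=z\odot q$ and $V=\sum_j|q_j|/w_j$. The numbers $v_j$ and $q_j$ have the same sign. For large $w$, (15) therefore gives, almost everywhere,
$$\dot V\le-|v|_1/C+(C/w)|v|\le-|v|_1/(2C).$$
For every $n\ge1$, splitting the sum at $j=n$ gives
$$|v|_1\ge e^{-3}2^{-n}\big(V-C2^{-n}X\big).$$
By Grönwall's inequality, $V_t\le CX(2^{-n}+e^{-2^{-n}t/C})$ for every $n$. Since $|v|_1\le e^3wV$, condition (UD) follows.

**Polynomial memory.** On a positive Heaviside input, each unperturbed unit solves a scalar autonomous equation and is increasing. Hence $\frac d{dt}H_t\ge\dot h_{j,t}$ for every $j$. Dividing by $x$ and letting $x\downarrow0$ gives
$$\mathcal M_{R_0}(\mathbf H)(t)\ge\alpha_je^{-\alpha_j(1+w_j/2)t}\ge4^{-j}e^{-w2^{-j}t}.$$
For $t\ge1$, choose $j$ with $t<2^j\le2t$. Then $\mathcal M_{R_0}(\mathbf H)(t)\ge e^{-w}/(4t^2)$. ∎
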